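# Small Space Forces Stability: Robust and Private Estimation in the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizations that keep data for a limited time often publish running statistics of the last $W$ records. These releases should protect individuals, and they should stay correct when later data reacts to them. Known ways to obtain either guarantee in small space rely on special structure, such as smoothness, monotonicity or a linear sketch.

We show that on sliding windows, small space is itself enough structure. Suppose a function of the window's frequency vector, with values in any metric space, can be estimated to error $\gamma$ by a randomized $S$-bit sliding window algorithm. Then on every stream, its value makes at most $25S$ successive moves larger than $4\gamma$ in any $W/2$ steps.

This determines the worst-case price of adversarial robustness in the model. Every such algorithm for a real statistic of polynomial range can be made robust in $\tilde O(S^{3/2})$ bits, losing a constant factor in the error. We prove unconditionally that the exponent $3/2$ is optimal. We also show that every low-sensitivity statistic with a polylogarithmic-space approximation scheme can be released continually, with pure differential privacy, in polylogarithmic space.

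## 1 Introduction

Statistics of user activity are often computed over a recent period and republished as that period moves forward. An observer therefore sees a long sequence of related answers. Differential privacy asks that the whole sequence reveal little about any single record.

**Definition 1.1 (Differential privacy [DMNS06, DNPR10]).** Two streams are *neighbors* if they differ in one update. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if, for all neighbors $\mathfrak S,\mathfrak S'$ and all events $\mathcal E$,
$$\Pr[\mathcal A(\mathfrak S)\in \mathcal E]\le e^{\varepsilon}\Pr[\mathcal A(\mathfrak S')\in \mathcal E]+\delta .$$
Under *continual release*, $\mathcal A(\mathfrak S)$ is the sequence of all outputs. When $\delta=0$ the privacy is *pure*, and we say *$\varepsilon$-private*.

Repeated publication also lets future updates depend on past answers. An algorithm is *robust* [BJWY22] if all its outputs are accurate, except with probability $\beta$, when an adversary chooses each update after seeing the earlier outputs.

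**The sliding window model.** The input is a stream $u_1,\dots,u_m\in[n]$, with $m\ge 2W$. For $t\ge W$, let $f^{(t)}$ be the frequency vector of $u_{t-W+1},\dots,u_t$. A *statistic* is any map $g$ from such vectors to a metric space $(Y,d)$, and we write $g_t=g(f^{(t)})$. Its *sensitivity* $\Delta$ is the largest distance by which it moves when one item of the window is replaced.

An algorithm has *error $\gamma$* if, for each fixed stream and each $t\ge W$, its output is within $\gamma$ of $g_t$ with probability at least $2/3$. Relative error is covered by taking logarithms. Vectors of estimates are covered by the $\ell_\infty$ metric.

Blocki, Lee, Mukherjee and Zhou [BLMZ23] gave a private algorithm for one statistic that smooth histograms do not handle directly, the $L_2$-heavy hitters. They obtain a single approximately private release in polylogarithmic space, and continual release in $\tilde O(\sqrt W)$ space. They note that many other problems, including clustering and regression, are also not smooth and have needed their own sliding window algorithms. Must privacy and robustness likewise be established one problem at a time?

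### 1.1 Our Contributions

We show that the existence of a small-space algorithm constrains the statistic itself.

**Theorem 1.2 (Stability).** *Suppose $g$ has a sliding window algorithm with error $\gamma$ that uses $S$ bits. Take any stream and any times $W\le t_0<t_1<\dots<t_k\le t_0+W/2$ such that $d(g_{t_{i-1}},g_{t_i})>4\gamma$ for all $i\in[k]$. Then $k\le 25S$.*

In the language of [BJWY22], the *flip number* per window is $O(S)$. This is special to sliding windows. In insertion-only or turnstile streams, the parity of one frequency takes one bit and can flip at every step. It also matters that $g$ depends only on frequencies, since the most recent update is cheap to store and can change at every step.

To state the consequences, fix a finite *net* $Y_0\subseteq Y$ containing a point within $\gamma$ of every value of $g$. Put
$$b=\lceil\log|Y_0|\rceil,\qquad \Lambda=\log(m/\beta),\qquad \beta\in(0,1/2].$$
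If $g$ is real and its range has length at most $\gamma\cdot\mathrm{poly}(m)$, then $b=O(\log m)$. If the algorithm's output is determined by its memory, its possible outputs form a net, so $b\le S$.

**Theorem 1.3 (The price of robustness).**

1. *(Upper bound) Under the hypothesis of Theorem 1.2, $g$ has a robust algorithm with error $9\gamma$ that uses $O(S^{3/2}\sqrt\Lambda\,(b+\Lambda))$ bits. For real statistics of polynomial range, this is $O(S^{3/2}\Lambda^{3/2})$.*
2. *(Lower bound) There is a constant $C$ such that, for all large $q$ and all $W\ge Cq^3\log q$, some statistic with values in $[-1,1]$ has the following two properties. For every $\gamma\in(0,1)$, error $\gamma$ is achievable in $O(\gamma^{-2}q^2\log^3m)$ bits. Every robust algorithm with error below $1/2$ and $\beta=1/2$ uses $\Omega(q^3\log q)$ bits.*

So for real statistics of polynomial range and $m=\mathrm{poly}(W)$, the threshold is $W^{2/3}$. Space $W^{2/3-\Omega(1)}$ always yields a sublinear robust algorithm. Some statistic with space $\tilde O(W^{2/3})$ needs $\Omega(W)$ bits to be robust.

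**Theorem 1.4 (Private continual release).** *There is a constant $c>0$ for which the following holds. Let $\varepsilon\in(0,1]$. Suppose $g$ has an $S$-bit algorithm with error $\gamma$ and an $S'$-bit algorithm with error $\eta>0$, where*
$$\Delta\le\eta\le\frac{c\,\varepsilon\gamma}{S(b+\Lambda)} .$$
*Then there is an algorithm with these guarantees:*

1. *(Privacy) It is $\varepsilon$-private under continual release.*
2. *(Accuracy) With probability $1-\beta$, all its outputs have error at most $9\gamma$, even against an adaptive adversary.*
3. *(Complexity) It uses $O\big(S'\cdot(S(b+\Lambda)+\log\frac1\varepsilon)\big)$ bits.*

For example, take any nonnegative, polynomially bounded statistic of sensitivity one that has $(1\pm\alpha)$-approximations in $\mathrm{poly}(\log m,1/\alpha)$ bits. It can be released continually with relative error $\alpha$, with additive error and space both $\mathrm{poly}(\log m,1/\alpha,1/\varepsilon)$ (Corollary 4.3). The theorem also covers $L_2$-heavy hitters (Corollary 4.4). For real statistics, the condition on $\Delta$ is optimal up to logarithmic factors (Proposition 5.2).

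These results have limits. Theorem 1.4 needs an algorithm at the finer accuracy $\eta$, and we do not claim that its space bound is optimal. Both transformations search through $Y_0$, which can take exponential time for high-dimensional outputs. The statistic in the lower bound is artificial.

### 1.2 Related Work

**Frameworks for sliding windows.** Exponential and smooth histograms [DGIM02, BO07] give sufficient conditions for small space. Online sampling algorithms, whose summaries rarely change, also yield sliding window algorithms [BDM+20]. Difference estimators serve both sliding windows and robustness [WZ21]. These works derive algorithms from some form of stability. Theorem 1.2 goes in the opposite direction, and we know of no earlier result of this kind. Encoding information in expiration times goes back to the lower bounds of [DGIM02].

**Robust streaming.** Given a bound $\lambda$ on the flip number, robustness costs a factor $\tilde O(\lambda)$ in space [BJWY22]. For real statistics, differential privacy reduces this to $\tilde O(\sqrt\lambda)$ [HKMMS22]. The bound on $\lambda$ has to be supplied for each problem, and without it the gap can be exponential [KMNS21]. Recent turnstile algorithms avoid the flip number by using linear sketches and an approximate triangle inequality [GLWYZ26]. Our upper bound combines Theorem 1.2 with the method of [HKMMS22]. Our lower bound follows the approach of encrypting a fingerprinting code [HU14, SU15], which [KMNS21, DSWZ23] adapted to bounded memory.

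**General private transformations.** The transformation of [BGMZ22] makes a single release of a real statistic private by running a more accurate approximation. It obtains pure privacy by occasionally answering at random. We use both ideas. Slowly varying functions were already released continually in [DNPR10]. Epasto et al. [EMM+23] continually release moments and heavy hitters, and extend smooth histograms to this setting. More recent work gives a black-box framework for continual release [GTZ26] and algorithms for turnstile streams [PRT26]. The mechanisms in Section 4 are standard. What is new is that on sliding windows the stability they need is automatic.

### 1.3 Overview of Our Techniques

**Turning flips into stored bits.** Suppose the statistic flips $k$ times. In each flip, a block $U_i$ expires and a block $V_i$ arrives. If the expiration of $U_i$ is responsible, we can encode a bit by placing $U_i$ slightly earlier or later in the stream. The algorithm must then remember that bit. If the arrival of $V_i$ is responsible, we reverse time. This is allowed because the statistic ignores order.

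**Finding the padding.** Moving a block leaves a gap to fill. The model has no blank symbol, and arbitrary filler could change an arbitrary statistic. However, all the windows in a span of $W/2$ steps share at least $W/2$ items. We use those items as filler. Any filler that has not expired is needed in the window anyway, and any that has expired can be inserted again.

**One tracker, two databases.** A stable statistic can be followed by keeping one published value until a noisy test rejects it. If the protected database is the stream, this gives privacy. If it is the list of random tapes of many copies of the algorithm, it gives robustness.

**Why the exponent is $3/2$.** In [KMNS21] the flip number is far larger than the space, which Theorem 1.2 rules out here. We need both to be of order $S$. We give each user a key of about $S$ bits and make about $S$ queries, each encrypted with a short parity of the key. A few sampled users suffice on a fixed stream. Against an adaptive adversary, an algorithm needs a constant fraction of the information in each of about $\sqrt S$ keys.

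### 1.4 Paper Organization

Section 2 lists the tools we use. Section 3 proves Theorem 1.2. Section 4 gives the robust and private algorithms, and Section 5 proves the lower bounds.

## 2 Preliminaries

We write $\log$ for the base-two logarithm. We identify multisets with frequency vectors, so $+$ is multiset union and $\le$ is inclusion. The notation $\tilde O$ hides factors polylogarithmic in $m/\beta$.

### 2.1 Differential Privacy

Definition 1.1 applies equally to a database of records. A *score* is a real function of the database that changes by at most one when a record is replaced.

**Theorem 2.1 (see [DR14]).** *Let $\varepsilon_0\in(0,1]$.*

1. *AboveThreshold draws $\rho\sim\mathrm{Lap}(2/\varepsilon_0)$ once. For each of a sequence of adaptively chosen scores $s$, it draws $\nu\sim\mathrm{Lap}(4/\varepsilon_0)$, and it halts with an alarm if $s+\nu\ge\theta+\rho$. It is $\varepsilon_0$-private.*
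2. *Given scores $s(y)$ for $y\in Y_0$, the exponential mechanism picks $y$ with probability proportional to $e^{-\varepsilon_0s(y)/2}$. It is $\varepsilon_0$-private. Except with probability $e^{-x}$, its choice satisfies $s(y)\le\min s+2(\ln|Y_0|+x)/\varepsilon_0$.*
3. *An adaptive composition of $k$ mechanisms, each $\varepsilon_0$-private, is $k\varepsilon_0$-private. For every $\delta\in(0,1)$ it is also $(\varepsilon_0\sqrt{2k\ln(1/\delta)}+2k\varepsilon_0^2,\ \delta)$-private.*

**Theorem 2.2 (Generalization [BNS+16], in the form used in [HKMMS22]).** *Let $\varepsilon\in(0,1/3)$, $\delta\in(0,\varepsilon/4)$ and $R\ge\varepsilon^{-2}\log(2\varepsilon/\delta)$. Suppose an $(\varepsilon,\delta)$-private algorithm receives $R$ i.i.d. records and outputs a predicate. Except with probability $\delta/\varepsilon$, the predicate's sample mean is within $10\varepsilon$ of its population mean.*

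### 2.2 Sliding Window Algorithms

Space is the number of bits kept between updates, and is at least one. Theorem 1.2 and our lower bounds hold even if the algorithm has a free clock and a free random tape.

**Theorem 2.3 (Index [KNR99, Nay99]).** *Alice holds $k$ bits and sends one message. Bob must output a requested bit with probability at least $2/3$. Even with shared randomness, the message needs $(1-H(1/3))k\ge0.08k$ bits, where $H$ is binary entropy.*

**Lemma 2.4 (Amplification).** *From $R$ independent copies of an algorithm with error $\eta$, one obtains at each time an estimate within $3\eta$ of $g_t$, except with probability $e^{-R/18}$.*

*Proof.* Return an output that is within $2\eta$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, more than half are within $\eta$ of $g_t$, except with probability $e^{-R/18}$. In that case each of them qualifies, and every qualifying output is within $2\eta$ of one of them. ∎

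### 2.3 Interactive Fingerprinting Codes

A *tracer* plays against a secret *coalition* consisting of $q$ out of $N=2q$ users. In round $j$, the tracer chooses $c^j\in\{\pm1\}^N$. The coalition sees the entries of its members who have not yet been accused, and answers $a^j\in\{\pm1\}$. The tracer may then accuse some users.

**Theorem 2.5 ([SU15], with false accusation parameter $1/(100N)$).** *For all large $q$ there is a tracer using $\ell=\Theta(q^2\log q)$ rounds with the following guarantee. Against every coalition strategy, with probability at least $0.9$, no user outside the coalition is accused and some round $j$ has $c^j_i=-a^j$ for all $i\in[N]$.*

## 3 Stability in the Sliding Window Model

We prove Theorem 1.2 by turning a stream with $k$ flips into a protocol for Index on at least $k/2$ bits.

*Proof of Theorem 1.2.* For $i\in[k]$, let $U_i$ be the multiset of items that expire during $(t_{i-1},t_i]$, and let $V_i$ be the multiset that arrives. Both have size $t_i-t_{i-1}$.

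Let $C$ be the multiset of items in positions $t_k-W+1,\dots,t_0$. These positions lie in all $k+1$ windows, and
$$|C|=W-(t_k-t_0)\ge t_k-t_0=\sum_i|U_i| .$$
We can therefore choose multisets $P_1,\dots,P_k$ with $|P_i|=|U_i|$ and $\sum_iP_i\le C$. Define
$$Z_i=C+\sum_{j>i}U_j+\sum_{j<i}V_j .$$
Then $f^{(t_{i-1})}=Z_i+U_i$ and $f^{(t_i)}=Z_i+V_i$. The multiset $Z_i+P_i$ also has size $W$, so $g$ is defined on it. By the triangle inequality, each $i$ satisfies at least one of
$$d\big(g(Z_i+P_i),\,g(Z_i+U_i)\big)>2\gamma,\tag{1}$$
$$d\big(g(Z_i+P_i),\,g(Z_i+V_i)\big)>2\gamma.\tag{2}$$
All these multisets are fixed and known to both players.

**Case 1: (1) holds for a set $I$ of at least $k/2$ indices.** Alice holds bits $(x_i)_{i\in I}$. For each $i\in I$, in increasing order, she feeds the algorithm one *slot*. The slot is $P_i$ followed by $U_i$ if $x_i=1$, and $U_i$ followed by $P_i$ if $x_i=0$. The slot boundaries do not depend on her bits, and the total length is at most $W$. She sends the memory state to Bob.

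Suppose Bob wants $x_i$. Whatever Alice's other bits are, the slots after slot $i$ contain the multiset
$$Q_i=\sum_{j\in I,\ j>i}(P_j+U_j)\le Z_i .$$
Bob feeds the algorithm the items of $Z_i-Q_i$. Now exactly $|U_i|+|Z_i|=W$ updates follow the midpoint of slot $i$. The window is therefore $Z_i+U_i$ if $x_i=1$, and $Z_i+P_i$ if $x_i=0$.

Bob answers $0$ exactly when the output is within $\gamma$ of $g(Z_i+P_i)$. The stream has length at most $2W$ and does not depend on the algorithm's coins. By (1), he is correct with probability at least $2/3$.

**Case 2: (2) holds for a set $I$ of at least $k/2$ indices.** Use the same protocol with $V_i$ in place of $U_i$, and with the slots in *decreasing* order of $i$. The slots after slot $i$ now contain
$$Q_i=\sum_{j\in I,\ j<i}(P_j+V_j)\le Z_i ,$$
and the rest of the argument is unchanged.

In either case Theorem 2.3 gives $S\ge0.08\cdot k/2$, so $k\le25S$. ∎

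The conclusion concerns the true values $g_t$ on every stream. In particular, it applies to streams produced by an adaptive adversary.

## 4 Robust and Private Estimation in the Sliding Window Model

Set $K=25S$. Divide the times $W,\dots,m$ into *phases* of $\lceil W/2\rceil$ consecutive steps, with the last possibly shorter. Theorem 1.2 applies within each phase.

Each phase has independent coins and its own copies of the given algorithm. These copies start reading $W-1$ updates before the phase begins. Each update is thus read by at most three phases.

Within a phase we run Algorithm 1. The two applications differ in their choice of scores.

> **Algorithm 1: Tracker for one phase**
>
> **Input:** parameters $\varepsilon_0,\theta$, and at each time $t$, scores $\mathrm{sel}_t(y)$ and $\mathrm{test}_t(y)$ for $y\in Y_0$.
>
> 1. At the first time $t$, choose $y$ by the exponential mechanism on $\mathrm{sel}_t$. Start AboveThreshold with threshold $\theta$.
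> 2. At each later time $t$, if there have been fewer than $K$ alarms, give $\mathrm{test}_t(y)$ to AboveThreshold. On an alarm, choose a new $y$ by the exponential mechanism on $\mathrm{sel}_t$, and restart AboveThreshold.
> 3. At every time, output the current $y$.

The tracker composes at most $2K+1$ mechanisms, each $\varepsilon_0$-private. It stores only $y$, a counter and the noise $\rho$.

We analyze it with exact Laplace noise. Storing $\rho$ in $O(\log\frac{m}{\xi\varepsilon_0})$ bits changes the outputs of a phase with probability at most $\xi$. This holds because $\rho$ has exponential tails and each comparison involves fresh noise of density at most one.

Let $E=\frac6{\varepsilon_0}\big(b+\ln\frac{24m^2}{\beta}\big)$. Call the scores at time $t$ *faithful* if, for all $y\in Y_0$:

- **(F1)** $\mathrm{sel}_t(y)\le\min\mathrm{sel}_t+E$ implies $d(y,g_t)\le3\gamma$.
- **(F2)** $\mathrm{test}_t(y)\ge\theta-E$ implies $d(y,g_t)>7\gamma$.
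- **(F3)** $\mathrm{test}_t(y)\le\theta+E$ implies $d(y,g_t)\le9\gamma$.

We first show that faithful scores suffice.

**Lemma 4.1.** *However the stream is generated, the following holds except with probability $\beta/(8m)$. If all scores in a phase are faithful, then all its outputs have error at most $9\gamma$.*

*Proof.* A phase makes at most $m$ selections and $2m$ Laplace draws. Apply a union bound with failure probability $\beta/(24m^2)$ for each. We may then assume that every selection is within $E$ of the minimum, and that $|\nu|+|\rho|\le E$ in every comparison.

Let $t_0<t_1<\cdots$ be the selection times. By (F1), the point selected at $t_{i-1}$ is within $3\gamma$ of $g_{t_{i-1}}$. By (F2), the alarm at $t_i$ shows that this point is more than $7\gamma$ from $g_{t_i}$. Hence $d(g_{t_{i-1}},g_{t_i})>4\gamma$.

Up to the $K$-th alarm, every output was either just selected or passed the test. Its error is at most $9\gamma$ by (F1) or (F3). After the $K$-th alarm, Theorem 1.2 forbids another flip. So $d(g_t,g_{t_K})\le4\gamma$ for the rest of the phase, and the error is at most $7\gamma$. ∎

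### 4.1 Protecting the Random Tapes

Following [HKMMS22], we treat the random tapes of many copies as a private database.

*Proof of Theorem 1.3, part 1.* Let $\delta=\beta/(400m)$ and $\varepsilon_0=c_0/\sqrt{K\Lambda}$, for a small constant $c_0$. In each phase, run $R=\lceil11E\rceil$ independent copies of the algorithm. Denote their outputs at time $t$ by $a_{1,t},\dots,a_{R,t}$. Use $\theta=R/2$ and
$$\mathrm{sel}_t(y)=|\{j:d(y,a_{j,t})>2\gamma\}|,\qquad \mathrm{test}_t(y)=|\{j:d(y,a_{j,t})>8\gamma\}| .$$

For a given stream, replacing one tape changes each score by at most one. The adversary and the other phases see these tapes only through this phase's outputs. By Theorem 2.1, the entire interaction, including the stream it produces, is $(1/200,\delta)$-private with respect to the $R$ tapes.

Fix a time $t$ in the phase. The stream determines a predicate on tapes: "a copy using this tape is within $\gamma$ of $g_t$ at time $t$." Its population mean is at least $2/3$. For small $c_0$, $R$ is large enough for Theorem 2.2. So at least $0.6R$ copies are correct at time $t$, except with probability $200\delta=\beta/(2m)$.

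When this happens, the scores are faithful, because $E<0.1R$:

- **(F1)** A net point within $\gamma$ of $g_t$ has $\mathrm{sel}_t\le0.4R$. Any $y$ with $\mathrm{sel}_t(y)<0.5R$ is within $2\gamma$ of a correct copy.
- **(F2)** If $\mathrm{test}_t(y)>0.4R$, some correct copy is more than $8\gamma$ from $y$.
- **(F3)** If $\mathrm{test}_t(y)<0.6R$, some correct copy is within $8\gamma$ of $y$.

Apply Lemma 4.1, and store the noise with $\xi=\beta/(8m)$. Over all times and phases, the failure probability is at most $\beta/2+\beta/8+\beta/8$. The space is $O(RS)=O(S^{3/2}\sqrt\Lambda\,(b+\Lambda))$. ∎

### 4.2 Protecting the Stream

The given algorithm can fail, and pure privacy must hold even then. Stability helps here too, because it leaves a phase with few possible output sequences. We use the following standard observation.

**Lemma 4.2.** *Let $M$ and $M'$ be distributions on a finite set $\Omega$ at total variation distance at most $\xi$. Let $\mu$ give every point of $\Omega$ mass at least $p$. Put $P=(1-\lambda)M+\lambda\mu$ and $P'=(1-\lambda)M'+\lambda\mu$. If $\xi\le\zeta\lambda p$, then $|P'(\omega)-P(\omega)|\le\zeta P(\omega)$ for every $\omega$.*

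*Proof.* The left side is at most $\xi$, and $P(\omega)\ge\lambda p$. ∎

*Proof of Theorem 1.4.* Set $\varepsilon_0=\varepsilon/(6(2K+1))$. For small enough $c$, the hypothesis gives $7\eta E\le\gamma/2$. Since $E\ge1$, it also gives $3\eta\le\gamma/4$.

**The algorithm.** Let $\Omega$ be the set of output sequences for a phase that take values in $Y_0$ and change at most $K$ times. Each is described by $K+1$ pairs of a time and a value. Decoding a uniformly random description gives a distribution $\mu$ on $\Omega$ with all masses at least $p=(m2^b)^{-(K+1)}$. Set
$$\lambda=\frac{\beta}{8m},\qquad\zeta=\frac{\varepsilon}{20},\qquad\xi=\zeta\lambda p .$$

With probability $\lambda$, the phase publishes a sample from $\mu$ and ignores the data. Otherwise it runs $R=O(\log(m/\xi))$ copies of the error-$\eta$ algorithm. By Lemma 2.4, on any fixed stream these give estimates $a_t$ that are all within $3\eta$ of $g_t$, except with probability $\xi/2$. The phase runs Algorithm 1 with
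$$\mathrm{sel}_t(y)=\mathrm{test}_t(y)=\frac{d(y,a_t)}{7\eta},\qquad\theta=\frac{8\gamma}{7\eta}.$$
It stores its noise precisely enough that rounding matters with probability at most $\xi/2$.

**An ideal phase.** For the analysis, use exact noise, and replace $a_t$ by $g_t$ whenever $d(a_t,g_t)>3\eta$. Let $P_{\mathfrak S}$ and $P'_{\mathfrak S}$ be the output distributions of the ideal and real phases on a stream $\mathfrak S$. By Lemma 4.2,
$$(1-\zeta)P_{\mathfrak S}(\omega)\le P'_{\mathfrak S}(\omega)\le(1+\zeta)P_{\mathfrak S}(\omega)\quad\text{for all }\mathfrak S,\omega.\tag{3}$$

**Privacy.** Fix the tapes of the copies. On neighboring streams, the ideal estimates are within $\Delta+6\eta\le7\eta$ of each other. The ideal scores therefore have sensitivity one, and the ideal phase is $(\varepsilon/6)$-private. This remains true after averaging over the tapes and mixing with $\mu$.

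Since $\ln\frac{1+\zeta}{1-\zeta}\le\varepsilon/6$, (3) shows that the real phase is $(\varepsilon/3)$-private. An update affects at most three phases, so the algorithm is $\varepsilon$-private.

**Accuracy.** The ideal scores are always faithful:

- **(F1)** Some net point is within $\gamma+3\eta$ of $a_t$. So the hypothesis gives $d(y,g_t)\le\gamma+6\eta+7\eta E\le2\gamma$.
- **(F2)** The hypothesis gives $d(y,g_t)\ge8\gamma-\gamma/2-\gamma/4>7\gamma$.
- **(F3)** The hypothesis gives $d(y,g_t)\le8\gamma+\gamma/2+\gamma/4<9\gamma$.

By Lemma 4.1, the ideal phase errs with probability at most $\lambda+\beta/(8m)=\beta/(4m)$ against any adversary.

Now fix the coins of the adversary and of all other phases. The stream read by this phase becomes a function $\mathfrak S(\omega)$ of its outputs $\omega$, with each update depending only on earlier outputs. The real interaction therefore produces $\omega$ with probability $P'_{\mathfrak S(\omega)}(\omega)$. The ideal interaction produces it with probability $P_{\mathfrak S(\omega)}(\omega)$. By (3), the real phase errs with probability at most $(1+\zeta)\beta/(4m)$. A union bound over the phases gives the claim.

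**Complexity.** The copies use $O(RS')$ bits, where $R=O(S(b+\Lambda)+\log\frac1\varepsilon)$. The tracker and a sample from $\mu$ fit in $O(R)$ bits. ∎

### 4.3 Relative Error and Heavy Hitters

In this subsection, $\alpha\in[1/m,1/2]$, $\varepsilon\in[1/m,1]$ and $\beta=1/\mathrm{poly}(m)$.

**Corollary 4.3.** *Let $F$ be a statistic with values in $[0,\mathrm{poly}(m)]$ and sensitivity one. Suppose it has a $(1\pm a)$-approximation in $S(a)$ bits for every $a$. Then it has an $\varepsilon$-private continual release that, with probability $1-\beta$, satisfies*
$$|\widetilde F_t-F_t|\le O(\alpha)F_t+O\!\left(\frac{S(\alpha)\log m}{\varepsilon}\right)\quad\text{for all }t.$$
*The space is $O(S(\alpha)S(\alpha')\log m)$, where $\alpha'=\Theta\big(\alpha\varepsilon/(S(\alpha)\log m)\big)$.*

*Proof.* For $\tau\ge1$, let $g=\ln(F+\tau)$. It has sensitivity at most $1/\tau$, and a $(1\pm a)$-approximation to $F$ estimates it within $2a$ when $a\le1/2$. With $\gamma=2\alpha$, we can take $b=O(\log m)$ whatever $\tau$ is. Apply Theorem 1.4 with the largest permitted $\eta$ and with $\tau=1/\eta$. An error of $9\gamma$ in $g$ is an error of $O(\alpha)(F+\tau)$ in $F$. ∎

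**Corollary 4.4.** *There is an $\varepsilon$-private continual release of all window frequencies with error $\alpha\|f^{(t)}\|_2+\mathrm{poly}(\log(nm)/\alpha)/\varepsilon$. It uses $\mathrm{poly}(\log(nm)/(\alpha\varepsilon))$ bits.*

*Proof.* In the $\ell_\infty$ metric, consider
$$g(f)=\Big(\frac{f}{\|f\|_2+\tau},\ \ln(\|f\|_2+\tau)\Big).$$
Replacing an item changes $\|f\|_2$ by at most $\sqrt2$, so $\Delta\le3/\tau$. Known non-private algorithms estimate $\|f\|_2$ and every $f_i$ within $a\|f\|_2$, using $\mathrm{poly}(\log(nm)/a)$ bits [BO07, BGO14]. They give error $O(a)$ for $g$, for every $\tau$.

Apply Theorem 1.4 with $\gamma$ a small multiple of $\alpha$, with $b\le S$, and with $\tau=3/\eta$. Multiplying the first component of the output by the exponential of the second estimates every $f_i$ within $\alpha(\|f\|_2+\tau)$. ∎

## 5 Lower Bounds

### 5.1 The Exponent 3/2 Is Necessary

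Take $N=2q$ and $\ell$ from Theorem 2.5. Set $D=10\ell$ and $w=\lceil20\ln(N\ell)\rceil$, and let $W\ge N(D+\ell)$. Asymptotic notation refers to $q\to\infty$.

**The statistic.** The universe contains three kinds of items, each described by $O(\log^2q)$ bits:

- a dummy item;
- *key items* $(i,p)\in[N]\times[D]$;
- *query items* $(i,j,T,z)\in[N]\times[\ell]\times[D]^w\times\{0,\pm1\}$.

Given a window, let $x_{i,p}=-1$ if $(i,p)$ occurs in it, and $x_{i,p}=1$ otherwise. For user $i$, find the largest $j$ such that the window contains an item $(i,j,\cdot,\cdot)$. If there is exactly one distinct such item $(i,j,T,z)$, the *value* of user $i$ is $z\prod_{r=1}^wx_{i,T_r}$. In all other cases the value is $0$.

The statistic $g$ is the average value of the $N$ users. It depends only on the frequency vector.

**The pads.** Draw keys $x=(x_1,\dots,x_N)$ uniformly from $(\{\pm1\}^D)^N$. Draw tuples $T_{i,j}\in[D]^w$ uniformly and independently. Let the *pad* $\pi_{i,j}$ be the product of the entries of $x_i$ indexed by $T_{i,j}$, with multiplicity.

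We first show that a small memory carries information about the pads of only a few users. The partition below is the density-restoring partition of [GPW17].

**Lemma 5.1.** *Let $\sigma$ be a function of $x$ taking at most $2^{qD/4}$ values. The key space can be partitioned into cells, each labelled by a set $J\subseteq[N]$, with these properties:*

1. *Both $\sigma$ and $x_J$ are constant on each cell.*
2. *The probability that $x$ lies in a cell with $|J|>q$ is at most $2^{-qD/4}$.*
3. *Condition on any cell. Replacing the pads of all users outside $J$ by independent uniform signs changes the joint distribution of tuples and pads by $o(1)$ in total variation.*

*Proof.* Treat each preimage of $\sigma$ separately. While its unassigned part $A$ is nonempty, choose an inclusion-maximal $J$ for which some $y$ satisfies
$$\Pr_{x\in A}[x_J=y]\ge2^{-D|J|/2}.$$
The empty set always qualifies. Split off $\{x\in A:x_J=y\}$ as a cell. Property 1 is immediate.

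The cell has at least $|A|2^{-D|J|/2}$ elements and at most $2^{D(N-|J|)}$. Hence $|A|\le2^{ND-D|J|/2}$. The first time that $|J|>q$, the whole unassigned part therefore has probability at most $2^{-qD/2}$. Summing over the values of $\sigma$ proves property 2.

Now fix a cell. By maximality of $J$, every set $I$ disjoint from $J$ and every $y'$ satisfy
$$\Pr[x_I=y'\mid\text{cell}]\le2^{-D|I|/2}.\tag{4}$$

Draw $x,x'$ independently from the cell, and let $\kappa_i=\langle x_i,x_i'\rangle/D$. Call $i$ *close* if $|\kappa_i|>0.9$. For a given $x_i'$, at most $2\cdot2^{H(0.05)D}\le2^{0.3D}$ keys $x_i$ make $i$ close. By (4), all users in $I$ are close with probability at most $2^{-0.2D|I|}=2^{-2\ell|I|}$.

Over a random tuple, $x_i$ and $x_i'$ give the same pad with probability $(1+\kappa_i^w)/2$. Let $\chi^2$ be the chi-squared divergence of the real distribution in property 3 from the modified one. Writing it as a normalized collision probability gives
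$$1+\chi^2=\mathbb E_{x,x'}\prod_{i\notin J}(1+\kappa_i^w)^\ell .$$
Each factor lies between $0$ and $(1+0.9^w)^\ell+2^\ell\,\mathbf 1[i\text{ is close}]$. Expanding the product over sets of close users yields
$$1+\chi^2\le\big((1+0.9^w)^\ell+2^{-\ell}\big)^N=1+o(1),$$
since $0.9^w\le(N\ell)^{-2}$. Total variation distance is at most $\frac12\sqrt{\chi^2}$, which proves property 3. ∎

*Proof of Theorem 1.3, part 2.*

**Fixed streams.** To compute one user's value exactly, store the last arrival time of each of its $D$ key items. For each $j$, also store the two most recently seen distinct items $(i,j,\cdot,\cdot)$, with their last arrival times. These show whether the window contains zero, one or several distinct such items. The total is $O(\ell\log^2m)$ bits. Averaging over $O(\gamma^{-2})$ random users gives error $\gamma$ in $O(\gamma^{-2}q^2\log^3m)$ bits.

**The adversary.** The adversary draws keys and tuples as above. It sends $W-ND$ dummies. Then, for each $(i,p)$, it sends that key item if $x_{i,p}=-1$ and a dummy otherwise. This brings the stream to time $W$.

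It then runs the tracer of Theorem 2.5. In round $j$ it sends $(i,j,T_{i,j},z_{i,j})$ for every user $i$, where
$$z_{i,j}=\begin{cases}c^j_i\,\pi_{i,j}&\text{if }i\text{ has not been accused},\\0&\text{otherwise.}\end{cases}$$
At the end of the round it gives the tracer the sign $a^j$ of the algorithm's output, counting zero as positive.

Only dummies expire during these $N\ell$ steps. So at the end of round $j$,
$$g=\frac1N\sum_{i\text{ not accused}}c^j_i .\tag{5}$$

**Reduction to a coalition.** Suppose the algorithm uses at most $qD/4$ bits. Fix its coins, and let $\sigma(x)$ be its memory at time $W$. Apply Lemma 5.1. The rounds are determined by the cell, the tuples, the pads and the tracer's coins. At a cost of $o(1)$ in probability, we may thus assume that $|J|\le q$ and that the pads outside $J$ are independent uniform signs.

In this modified experiment, $z_{i,j}$ is a fresh uniform sign for every unaccused $i\notin J$. A coalition of size $q$ containing $J$ can therefore simulate the algorithm. It starts from the state $\sigma$ and draws the tuples. For $i\in J$ it computes $z_{i,j}$ from $x_i$ and $c^j_i$, or uses $0$ if $i$ has been accused. For all other users it uses uniform signs. The simulation is exact as long as no user outside $J$ is accused.

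To cover the members added to bring $J$ up to size $q$, the coalition also uses $0$ for any of them who has been accused. The simulation is then exact until a user outside the coalition is accused.

By Theorem 2.5, with probability at least $0.9$ this never happens, and some round has $c^j_i=-a^j$ for all $i$. At most $q=N/2$ users are accused, so (5) gives $a^jg\le-1/2$ in that round. The output has sign $a^j$, so its error is at least $1/2$.

The algorithm thus fails with probability at least $0.9-o(1)$, for every setting of its coins. A robust algorithm needs more than $qD/4=\Omega(q^3\log q)$ bits. ∎

### 5.2 The Sensitivity Condition Is Necessary

For real statistics and constant $\gamma$, Theorem 1.4 asks for $\Delta\le\varepsilon/\tilde O(S)$. A packing argument [HT10], with the queries laid out in time as in [JRSS23], shows that this cannot be relaxed by more than logarithmic factors.

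**Proposition 5.2.** *Let $k\ge4$, $\varepsilon\in(0,1]$, $h=\lfloor k/(4\varepsilon)\rfloor$ and $W\ge(k+1)h$. There is a statistic with values in $[0,1]$ and sensitivity at most $8\varepsilon/k$ with the following two properties. For every $\gamma\in(0,1)$, error $\gamma$ is achievable in $O(k\gamma^{-1}\log^2W)$ bits. No $\varepsilon$-private algorithm, whatever its space, keeps all its errors below $1/2$ with probability $2/3$.*

*Proof.* The items are a dummy, vectors $z\in\{0,1\}^k$ and selectors $j\in[k]$. Let $A_j$ count the vectors in the window with $z_j=1$, and let $B_j$ count the copies of selector $j$. Put $a_j=\min(1,A_j/h)$, $s_j=\min(1,B_j/h)$ and $s_{k+1}=0$. Define
$$g=\max_{j\in[k]}\min(a_j,\ s_j,\ 1-s_{j+1}).$$
Its sensitivity is at most $1/h\le8\varepsilon/k$. Keeping an exponential histogram [DGIM02] for each of the $2k$ counts gives the space bound.

Let $\mathfrak S_z$ consist of $W$ dummies, then $h$ copies of $z$, then $h$ copies of each selector in increasing order. After the copies of selector $j$, the statistic equals $z_j$. Accurate outputs therefore determine $z$.

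Any two of these streams differ in at most $h$ updates. By privacy, on $\mathfrak S_0$ each of the $2^k$ vectors is decoded with probability at least $\frac23e^{-\varepsilon h}\ge\frac23e^{-k/4}$. These probabilities sum to more than one, a contradiction. ∎
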